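# The empty space function governs intensity estimation from replicates of a thinned stationary point process

Claude

*Autonomous unpublished manuscript*

## Summary

Infill asymptotics for intensity estimators superpose $n$ independent patterns. We show that this can waste information when clustering is strong. Let each pattern be an independent thinning of a stationary point process with unknown law, empty space function $F$ and intensity at most polynomial in $n$. Let the logarithm of the retention probability lie in a Hölder ball of known radius and unknown order $\beta$. We construct a bandwidth-free estimator that recovers the log-intensity, up to an additive constant, at the uniform rate $\inf_h\max\{h^\beta,(nF(h))^{-1/2}\}$. Up to logarithmic factors this rate is attained, and it is minimax over the processes whose empty space function is at least $F/5$. In the same sense it is minimax within a family of log-Gaussian Cox processes with power law pair correlation, even when their law is known, and there it has three explicit regimes. For an explicit range of parameters in that family, every estimator based on the superposition is slower by a power of $n$.

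*Key words:* empty space function; infill asymptotics; intensity function; log-Gaussian Cox process; minimax rate; multiplicative chaos; replicated point patterns.

## 1. Introduction

Given independent copies $\Phi_1,\ldots,\Phi_n$ of a point process in $\mathbb R^d$, the usual way to estimate their intensity function $\lambda$ is to form the superposition $Y_n=\bigcup_i\Phi_i$ and apply a kernel smoother (Diggle 1985),

$$\frac1{nh^d}\sum_{y\in Y_n}\kappa\Big(\frac{x_0-y}{h}\Big).\tag{1}$$

Van Lieshout (2020) expanded the mean squared error of (1) for interacting points. Van Lieshout (2021) then showed that the square root law of Abramson (1982), with weights computed from the true intensity, reduces the bias to order $h^4$ and the error to order $n^{-4/(d+8)}$. For independent points, a uniform version with estimated weights is due to Giné & Sang (2010). In the two point process papers the process is fixed and its pair correlation function $g$ is bounded, so the interaction drops out of the leading terms.

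The term that drops out need not be small. The relative variance of (1) behaves like $n^{-1}\{(\lambda h^d)^{-1}+\bar g_h-1\}$, where $\bar g_h$ is the average of $g$ at distances of order $h$. In the log-Gaussian Cox example of van Lieshout (2021), the intensity at the target point is about $10^3$ and $g$ equals $e^{16}$ on the diagonal. When $g$ follows a power law, $\bar g_h$ diverges as $h\to0$. One would like to know whether the resulting loss of accuracy is inherent in the data, or is caused by the estimator, or by the act of superposing.

We answer this question for patterns obtained by location-dependent thinning of a stationary process. The effective sample size at resolution $h$ turns out to be $nF(h)$, the expected number of replicates that hit a cube of side $h$. One estimator attains the corresponding rate up to logarithms, without a model for the interaction (Theorem 1). No better guarantee can be given in terms of $F$ (Theorem 2). For log-correlated Cox processes the rate cannot be improved even if the interaction is known (Theorem 3). For a range of these processes it cannot be reached from $Y_n$ by any method (Theorem 4).

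Several ingredients have precedents. Thinning by the reciprocal of a fitted intensity is used for residual analysis by Schoenberg (2003), and reciprocal weights underlie the bandwidth selector of Cronie & van Lieshout (2018). The products in our statistic are those in the inhomogeneous empty space function of van Lieshout (2011). Coeurjolly (2017) estimated a constant intensity robustly from the median of cell counts, and Berestycki, Sheffield & Sun (2023) recovered a Gaussian field from logarithms of the masses of its chaos. Choosing a smoothest member of a multiscale confidence region follows Davies, Kovac & Meise (2009). Replicated Cox processes have been treated as functional data (Gervini 2016), a setting in which the minimax rate for the mean has two regimes (Cai & Yuan 2011). To our knowledge, the role of $F$, the additional regime and the lower bound for the superposition are new.

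Section 2 introduces the model, the estimator and the log-correlated class. The results are stated in Section 3 and illustrated in Section 4. Section 5 contains the proofs.

## 2. Estimation by re-thinning

### 2.1. The model

Let $W=[0,1]^d$, let $x_0$ be its centre and write $|x|$ for the maximum norm. Let $\Xi$ be a stationary simple point process on $\mathbb R^d$ with intensity $m\in(0,\infty)$. Its law may depend on $n$. Its empty space function, with respect to cubes, is

$$F(h)=\Pr\{\Xi([0,h)^d)>0\}.$$

This function is non-decreasing, and $F(qh)\le q^dF(h)$ for $q\in\mathbb N$.

Retain each point $x\in\Xi\cap W$ independently with probability $e^{f(x)}$, and call the result $\Phi$. Its intensity function is $\lambda=me^f$. We observe independent copies $\Phi_1,\ldots,\Phi_n$. This is a standard model for inhomogeneous patterns (Baddeley, Møller & Waagepetersen 2000; Waagepetersen 2007). It includes log-Gaussian Cox processes with a stationary covariance and a trend in the mean.

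For $\beta,L>0$, let $\Sigma(\beta,L)$ consist of the functions $f:W\to(-\infty,0]$ such that

$$|\partial^jf(x)|\le L,\qquad|\partial^jf(x)-\partial^jf(y)|\le L|x-y|^{\min(1,\beta-|j|)}$$

for all $x,y\in W$ and all multi-indices $j$ of order $|j|<\beta$. These classes are compact in the supremum norm and decrease with $\beta$. As $m$ is unknown, we measure errors in $f$ by the seminorm $\operatorname{osc}(w)=\sup_Ww-\inf_Ww$. We assume that $L$ is known, together with a number $A>0$ such that $m\le n^A$.

### 2.2. Harmonic counts

The harmonic numbers satisfy

$$H_N=\sum_{j=1}^N\frac1j=\int_0^1\{1-(1-s)^N\}\frac{ds}s .$$

If a random count $N$ is thinned with retention probability $p$ to give $N_p$, then $\mathrm E(1-s)^{N_p}=\mathrm E(1-sp)^N$. Hence

$$\frac{d}{d\log p}\,\mathrm EH_{N_p}=\Pr(N_p>0)\ge p\Pr(N>0).\tag{2}$$

Thus the harmonic count responds to a change in log-intensity at a rate comparable to the hitting probability, whatever the law of $N$. It is also at most $1+\log N$ when $N>0$, so large clusters contribute little noise.

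For dyadic $h\in\{1,1/2,1/4,\ldots\}$, let $\mathcal B_h$ be the partition of $W$ into cubes of side $h$. Put $T=3L+\log(2n^{A+1})$. For $B\in\mathcal B_h$ and a function $v\ge-2L$, define

$$S_B(v)=\frac1n\sum_{i=1}^n\int_{e^{-T}}^1\Big\{1-\prod_{x\in\Phi_i\cap B}\big(1-se^{-2L-v(x)}\big)\Big\}\frac{ds}s .\tag{3}$$

Apart from the truncation at $e^{-T}$, the $i$th term is the conditional mean of the harmonic count in $B$ after $\Phi_i$ is thinned again with probability $e^{-2L-v}$. If $v-f$ is constant, the second thinning restores stationarity, and all cubes of the same size have the same mean.

### 2.3. The estimator

For $B\in\mathcal B_h$, set $z_h=\log(16n^2h^{-d-1})$ and

$$\hat\omega_B=\frac1n\sum_{i=1}^n\min\{T,H_{\Phi_i(B)}\}^2,\qquad\tau_B=2\Big(\frac{\hat\omega_Bz_h}n\Big)^{1/2}+\frac{3Tz_h}n .$$

Let $\mathcal C_n$ be the closed set of continuous functions $v:W\to[-L,0]$ for which

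$$|S_B(v)-S_{B'}(v)|\le\tau_B+\tau_{B'}\quad\text{for all dyadic }h\text{ and all }B,B'\in\mathcal B_h .\tag{4}$$

The sets $\mathcal C_n\cap\Sigma(b,L)$, $b>0$, are compact and nested, so the non-empty ones have a common element. Let $\hat f$ be a measurable choice of such an element, with $\hat f=0$ if they are all empty. The intensity is estimated by

$$\hat\lambda(x)=\frac{Y_n(W)}n\,\frac{e^{\hat f(x)}}{\int_We^{\hat f}}.$$

Since $\log(\int e^{\hat f}/\int e^f)$ lies between the extremes of $\hat f-f$,

$$\sup_W\Big|\log\frac{\hat\lambda}\lambda\Big|\le\operatorname{osc}(\hat f-f)+\Big|\log\frac{Y_n(W)}{\mathrm EY_n(W)}\Big|.\tag{5}$$

If $\mathrm E\,\Xi(W)^2=O(m^2)$, the last term is $O_P(n^{-1/2})$ by Chebyshev's inequality.

### 2.4. The log-correlated class

Let $k$ be an infinitely differentiable covariance function with $0\le k\le k(0)=1$ that vanishes for $|x|\ge1$. The normalised autocorrelation of a smooth non-negative bump is an example. Fix $0<\alpha<d$. For $0<a<b\le1$, let $X_{a,b}$ be a smooth centred stationary Gaussian field with covariance

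$$R_{a,b}(x)=\alpha\int_a^bk(x/s)\frac{ds}s .$$

We take these fields to be additive and independent over disjoint ranges of scales. The covariance vanishes for $|x|\ge b$, and

$$e^{R_{a,b}(x)}\le(b/|x|)^\alpha\ \ (|x|\le b),\qquad|\partial^jR_{a,b}|\le C_ja^{-|j|}\ \ (|j|\ge1).\tag{6}$$

Put $M_{a,b}(dx)=\exp\{X_{a,b}(x)-R_{a,b}(0)/2\}\,dx$. As $a\downarrow0$, the mass of a bounded set is an $L^2$-bounded martingale. The limit $M_{0,b}$ is a Gaussian multiplicative chaos (Kahane 1985; Rhodes & Vargas 2014).

The *log-correlated Cox process with inner scale* $r\in[0,1)$ is the Cox process $\Xi$ driven by $mM_{r,1}$. For $r>0$ it is an ordinary log-Gaussian Cox process (Møller, Syversveen & Waagepetersen 1998). Its pair correlation function $e^{R_{r,1}(x)}$ is comparable to $\max(|x|,r)^{-\alpha}$ for $|x|\le1$. In particular, $\mathrm E\,\Xi(W)^2=O(m^2)$ for $m\ge1$, uniformly in $r$.

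## 3. Infill asymptotics

Define

$$\delta_n(F)=\inf_{0<h\le1}\max\big\{h^\beta,(nF(h))^{-1/2}\big\},\qquad\omega(h)=\mathrm E\min\{T,H_{\Xi([0,h)^d)}\}^2 .$$

Since $H_N^2\le2N$, we have $\omega(h)\le\min\{T^2F(h),2mh^d\}$.

**Theorem 1.** *Let $n\ge3$, let $\Xi$ be any stationary simple point process with intensity $0<m\le n^A$, and let $f\in\Sigma(\beta,L)$. With probability at least $1-1/n$, the function $f$ belongs to $\mathcal C_n$ and, for all dyadic $h\ge n^{-1/\beta}$,*

$$\operatorname{osc}(\hat f-f)\le C\Big\{h^\beta+\frac1{F(h)}\Big(\frac{\omega(h)\log n}n\Big)^{1/2}+\frac{(\log n)^2}{nF(h)}\Big\}.\tag{7}$$

*On the same event,*

$$\operatorname{osc}(\hat f-f)\le C(\log n)^{3/2}\,\delta_n(F).\tag{8}$$

*The constant $C$ depends only on $d,\beta,L$ and $A$.*

The estimator uses neither $\beta$ nor the law of $\Xi$. No mixing condition is imposed, and $\Xi(W)$ may have infinite variance. To compare with (1), let $N=\Xi([0,h)^d)$. By the Cauchy–Schwarz inequality,

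$$\frac1{F(h)}\le1+\frac{\operatorname{var}N}{(\mathrm EN)^2}.$$

The stochastic term in $\delta_n(F)$ is therefore at most $n^{-1/2}$ plus the relative standard deviation of a pooled count. It is much smaller when the second moment is dominated by rare large clusters.

For a process that does not vary with $n$, we obtain the usual uniform rate for independent points, with no assumption on the pair correlation.

**Corollary 1.** *Let $\Xi$ be a fixed stationary simple point process with finite positive intensity, and let $f\in\Sigma(\beta,L)$. Then $\operatorname{osc}(\hat f-f)=O_P\{(\log n/n)^{\beta/(2\beta+d)}\}$. If $\mathrm E\,\Xi(W)^2<\infty$, the same rate holds for $\sup_W|\log(\hat\lambda/\lambda)|$.*

For $\beta=4$ this is a uniform counterpart of the rate in van Lieshout (2021), for the thinning model and without oracle weights. The next result shows that (8) is sharp, up to logarithms, for every empty space function.

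**Theorem 2.** *Let $\Xi_0$ be a stationary simple point process with intensity $m$ and empty space function $F_0$. Suppose that $n\ge8$ and $nF_0(1)\ge1$. There is a stationary simple point process $\Xi$, depending on $n$, with intensity $m$ and $F\ge F_0/5$, such that every estimator $\tilde f$ based on $\Phi_1,\ldots,\Phi_n$ satisfies*

$$\sup_{f\in\Sigma(\beta,L)}\Pr\big\{\operatorname{osc}(\tilde f-f)\ge c(\log n)^{-1/2}\delta_n(F_0)\big\}\ge\frac14 .$$

*The estimator may use the law of $\Xi$, and $c>0$ depends only on $d,\beta$ and $L$.*

Hence, over the stationary processes with intensity $m\le n^A$ and $F\ge F_0/5$, the minimax rate is $\delta_n(F_0)$ up to logarithmic factors.

We now turn to the log-correlated class. Fix $0<\alpha<d$ and take

$$m=n^\mu,\quad0\le\mu\le A,\qquad r=n^{-\nu},\quad\frac1{2\beta}\le\nu\le\infty,\tag{9}$$

where $\nu=\infty$ means $r=0$. Constants may now depend on $k,\alpha,\mu$ and $\nu$ too. Write $D=d+\alpha/2$ and, for $t>0$,

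$$\zeta=\frac{Dt-\mu}{\alpha t},\qquad J(t)=\alpha t\times\begin{cases}0,&\zeta\le0,\\ \zeta^2/2,&0\le\zeta\le1,\\ \zeta-1/2,&\zeta\ge1.\end{cases}$$

**Proposition 1.** *For the log-correlated Cox process with parameters (9), fixed $0<t\le1/(2\beta)$ and all large $n$,*

$$c(\log n)^{-1/2}n^{-J(t)}\le F(n^{-t})\le Cn^{-J(t)}.$$

The function $J$ is continuous and non-decreasing, so the equation $2\beta t+J(t)=1$ has a unique solution $t_*\le1/(2\beta)$. With $\mu_1=(2d-\alpha)/(4\beta+\alpha)$ and $\mu_2=(2d+\alpha)/(4\beta)$, it is

$$t_*=\begin{cases}\dfrac{1+\mu}{2\beta+d},&\mu\le\mu_1,\\[3mm] \dfrac{D\mu+\alpha+(\alpha^2+2\alpha D\mu-4\alpha\beta\mu^2)^{1/2}}{D^2+4\alpha\beta},&\mu_1\le\mu\le\mu_2,\\[3mm] \dfrac1{2\beta},&\mu\ge\mu_2.\end{cases}\tag{10}$$

**Theorem 3.** *Let $\Xi$ be the log-correlated Cox process with $0<\alpha<d$ and parameters (9).*

*(i) As $n\to\infty$,*

$$\sup_{f\in\Sigma(\beta,L)}\Pr\Big\{\sup_W|\log(\hat\lambda/\lambda)|>C(\log n)^{7/4}n^{-\beta t_*}\Big\}\to0 .$$

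*(ii) For large $n$, every estimator $\tilde\lambda$ based on $\Phi_1,\ldots,\Phi_n$, even one that uses the law of $\Xi$, satisfies*

$$\sup_{f\in\Sigma(\beta,L)}\Pr\big\{|\log(\tilde\lambda(x_0)/\lambda(x_0))|\ge c(\log n)^{-1/2}n^{-\beta t_*}\big\}\ge\frac14 .$$

In the first regime of (10), the rate is that for $nm$ independent points. In the third it is parametric. In between, only a fraction $n^{-J(t_*)}$ of the replicates, up to logarithms, hit a given cube of side $n^{-t_*}$, and a large deviation of the Gaussian field determines this fraction. The middle regime disappears as $\alpha\to0$.

Our last result concerns the superposition. Put

$$\mu_0=\frac{d-\alpha}{2\beta+\alpha},\qquad\nu_*=\min\Big\{\nu,\frac{1+2\mu}{d-\alpha}\Big\}.$$

**Theorem 4.** *In the setting of Theorem 3, suppose that*

$$\mu>\mu_0\qquad\text{and}\qquad\mu+\alpha\nu_*<1+\frac{d-2\alpha}{2\beta+\alpha}.\tag{11}$$

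*For large $n$, every estimator $\tilde\lambda$ based on $Y_n$ alone, even one that uses the law of $\Xi$, satisfies*

$$\sup_{f\in\Sigma(\beta,L)}\Pr\big\{|\log(\tilde\lambda(x_0)/\lambda(x_0))|\ge cn^{-\beta/(2\beta+\alpha)}\big\}\ge\frac14 .$$

*An estimator of the form (1), with a kernel of sufficiently high order, attains this rate at $x_0$. Moreover, $\beta/(2\beta+\alpha)<\beta t_*$.*

Under (11), then, a kernel estimator already attains the best rate available from $Y_n$, and the polynomial loss is due to discarding the replicate labels. The bound covers Abramson estimators with any pilot and any bandwidth selector computed from $Y_n$.

## 4. Discussion and examples

### 4.1. Theoretical examples

Take $d=2$, $\beta=2$, $\alpha=1$ and $r=n^{-1/4}$. For each $n$ this is a log-Gaussian Cox process with a bounded pair correlation function. We have $\mu_1=1/3$ and $\mu_2=5/8$, and condition (11) reads $1/5<\mu<3/4$. The table gives the exponent $e$ of the minimax error $n^{-e}$ at $x_0$.

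| Order of the number of points per replicate | $n^{1/4}$ | $n^{1/3}$ | $n^{1/2}$ | $n^{2/3}$ |
|---|---|---|---|---|
| Separate replicates | 0.417 | 0.444 | 0.488 | 0.500 |
| Superposition | 0.400 | 0.400 | 0.400 | 0.400 |

Over this range, denser replicates do not improve the rate of any estimator based on $Y_n$, whereas $\hat\lambda$ improves until it is parametric up to logarithms.

A gap also occurs for a pure power law. With $d=2$, $\beta=4$, $\alpha=1/2$, $r=0$ and $\mu=1/3$, condition (11) holds and the two exponents are $1/2$ and $8/17$.

### 4.2. Discussion

We assume that the interaction is stationary, which van Lieshout (2021) does not. This assumption links the typical counts in different cubes to the ratio of their intensities. In return, the estimation of such ratios needs no second-order condition.

The rate $\delta_n(F)$ is never faster than $n^{-1/2}$. For a particular dense and weakly dependent process, such as a Poisson process with very large $m$, kernel estimators do better. Theorem 2 is a statement about a class of processes, and optimality for individual processes is claimed only in Theorem 3.

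The powers of $\log n$ in our upper and lower bounds do not match, and we do not determine the best rate from $Y_n$ outside (11). Finally, $\hat f$ is defined through a feasibility problem whose numerical solution we have not studied.

## 5. Proofs

Positive constants $c$ and $C$ may change from line to line. We write $d_{\rm TV}(P,Q)=\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$ and $d_{\rm H}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

### 5.1. Auxiliary lemmas

The first lemma is a standard sampling inequality (cf. Narcowich, Ward & Wendland 2005).

**Lemma 1.** *Let $w$ be the difference of two members of $\Sigma(\beta,L)$, let $|a|\le L$ and let $h$ be dyadic. If the closure of every cube in $\mathcal B_h$ contains a point at which $|w-a|\le\eta$, then $\sup_W|w-a|\le2\eta+Ch^\beta$.*

**Proof of Lemma 1.** Let $\ell$ be the largest integer below $\beta$, and let $q\ge\max(1,4d\ell^2)$ be a power of two. If $qh>1$, the claim follows from $|w-a|\le2L$. Otherwise, consider a closed dyadic cube of side $qh$. On it, $w-a$ differs from a Taylor polynomial $p$ of degree $\ell$ by at most $Ch^\beta$.

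Write $\|p\|$ for the maximum of $|p|$ on this cube. By Markov's inequality for polynomials, each partial derivative of $p$ is bounded there by $2\ell^2\|p\|/(qh)$. So $p$ varies by at most $\|p\|/2$ on each subcube of side $h$. The subcube in which $|p|$ is maximal gives $\|p\|/2\le\eta+Ch^\beta$. ∎

The next lemma bounds the information in one pattern by a hitting probability.

**Lemma 2.** *Let $\phi:W\to[0,\bar\phi]$ be measurable and vanish outside a Borel set $B$. Let $\Theta$ be a finite random measure on $W$, and let $Z$ be an independent standard normal variable. Write $P_\epsilon$ for the law of the Cox process $\Phi$ driven by $e^{(Z+\epsilon)\phi}\Theta$. Suppose that $n\ge8$, that $P_0\{\Phi(B)>0\}\le\pi$ with $\pi\ge1/n$, and that $0\le\epsilon\le(\log n)^{-1/2}$. Then*

$$d_{\rm H}^2(P_\epsilon,P_0)\le C\epsilon^2\pi\log n,$$

*where $C$ depends only on $\bar\phi$.*

**Proof of Lemma 2.** Split the Hellinger integral over the events $\{\Phi(B)>0\}$ and $\{\Phi(B)=0\}$. Each part can only increase when latent variables are revealed, and we reveal different ones in the two parts.

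On the first event, reveal $(Z+\epsilon,\Theta)$. Given these, the law of $\Phi$ does not depend on $\epsilon$. This part is therefore at most

$$\mathrm E_0\big[(e^{\epsilon Z/2-\epsilon^2/4}-1)^2\,\mathbf 1\{\Phi(B)>0\}\big]\le C\epsilon^2\,\mathrm E_0\big[(1+Z^2)e^{\epsilon|Z|}\,\mathbf 1\{\Phi(B)>0\}\big].$$

For $q=\log n$, the $L^q$ norm of $(1+Z^2)e^{\epsilon|Z|}$ is at most $Cqe^{q\epsilon^2}\le Cq$. Also $\pi^{1-1/q}\le e\pi$. Hölder's inequality gives the bound $C\epsilon^2\pi\log n$.

On the second event, reveal $(Z,\Theta)$. The conditional law of $\Phi$ outside $B$ does not depend on $\epsilon$. Let $\Lambda_\epsilon$ be the driving mass of $B$, so that $0\le\Lambda_\epsilon-\Lambda_0\le C\epsilon\Lambda_0$. This part is at most

$$\mathrm E\big(e^{-\Lambda_0/2}-e^{-\Lambda_\epsilon/2}\big)^2\le C\epsilon^2\,\mathrm E\big[\Lambda_0^2e^{-\Lambda_0}\big]\le C\epsilon^2\,\mathrm E\big[1-e^{-\Lambda_0}\big]\le C\epsilon^2\pi .\qquad∎$$

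**Lemma 3.** *Let $0\le r<s<1$ and let $f\le0$ be continuous. The laws of the thinned log-correlated Cox processes with inner scales $r$ and $s$ are within total variation distance $Cm^2s^{d-\alpha}$.*

**Proof of Lemma 3.** We use the Palm form of the Stein–Chen bound (Barbour & Brown 1992). If a finite point process has law $P$, intensity function $\lambda_*$ and reduced Palm distributions $P_x^!$, its total variation distance from the Poisson process with intensity $\lambda_*$ is at most $2\int d_{\rm TV}(P_x^!,P)\lambda_*(x)\,dx$.

Let $r>0$ and condition on $X_{s,1}$. Put $\lambda_*=m\exp\{f+X_{s,1}-R_{s,1}(0)/2\}$. The process with inner scale $s$ is then Poisson with intensity $\lambda_*$. The process with inner scale $r$ is a Cox process driven by $\lambda_*M_{r,s}$.

The reduced Palm version of the latter at $x$ is driven by $e^{R_{r,s}(\cdot-x)}\lambda_*M_{r,s}$ (Coeurjolly, Møller & Waagepetersen 2017). Since $R_{r,s}\ge0$, it can be obtained by adding points to the original process. The expected number of added points is $\int_W(e^{R_{r,s}(y-x)}-1)\lambda_*(y)\,dy$. Averaging over $X_{s,1}$ and using (6), we find that the distance is at most

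$$2m^2\int_W\int_We^{R_{s,1}(y-x)}\big(e^{R_{r,s}(y-x)}-1\big)\,dx\,dy\le2m^2\int_{|u|\le s}|u|^{-\alpha}\,du\le Cm^2s^{d-\alpha}.$$

The constant does not depend on $r$. The case $r=0$ follows because total variation distance is lower semicontinuous under weak convergence. ∎

The lower bounds use two further facts. First, if $0<h\le1$ and $|\partial^j\psi|\le C_jh^{-|j|}$ for all $j$, then

$$f_\epsilon=-L/2+\epsilon\psi\in\Sigma(\beta,L)\qquad\text{for }0\le\epsilon\le ch^\beta.\tag{12}$$

Second, suppose that two parameter values are $2\eta$ apart in the loss and that the laws of the data are within total variation distance $1/2$. Then every estimator has error at least $\eta$ with probability at least $1/4$ under one of them. For $n$ independent replicates, $nd_{\rm H}^2\le1/4$ is sufficient (Tsybakov 2009, Chapter 2).

### 5.2. Proofs of propositions and theorems

**Proof of Theorem 1.** *Step 1: the mean.* For $B\in\mathcal B_h$, put $G(u)=1-\mathrm E(1-u)^{\Xi(B)}$. By stationarity, $G$ depends on $B$ only through $h$. It satisfies $uF(h)\le G(u)\le um$.

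Let $|y|\le L$, so that $f+y\ge-2L$. Conditionally on $\Xi$, the product in (3) with $v=f+y$ has mean $(1-se^{-2L-y})^{\Xi(B)}$. Hence

$$\mathrm ES_B(f+y)=\Psi_h(y):=\int_{e^{-T-2L-y}}^{e^{-2L-y}}G(u)\frac{du}u .$$

If $F(h)\ge1/n$, the choice of $T$ gives

$$-\Psi_h'(y)=G(e^{-2L-y})-G(e^{-T-2L-y})\ge e^{-3L}F(h)-e^{-T}m\ge\tfrac12e^{-3L}F(h).\tag{13}$$

*Step 2: concentration.* The $i$th term of (3) lies between $0$ and $\min\{T,H_{\Phi_i(B)}\}$. Put $\omega_B=\mathrm E\hat\omega_B$ and note that $\omega_B\le\omega(h)$. By Bernstein's inequality, each of the bounds

$$|S_B(f+y)-\Psi_h(y)|\le\Big(\frac{2\omega_Bz_h}n\Big)^{1/2}+\frac{Tz_h}{3n},$$

$$|\hat\omega_B-\omega_B|\le\Big(\frac{2T^2\omega_Bz_h}n\Big)^{1/2}+\frac{T^2z_h}{3n}\le\frac{\omega_B}2+\frac{4T^2z_h}{3n}$$

fails with probability at most $2e^{-z_h}$.

Require these bounds for all dyadic $h$, all $B\in\mathcal B_h$ and all $y$ in the grid $\{iL/n:i=-n,\ldots,n\}$. The total failure probability is at most $\sum_hh^{-d}(4n+4)e^{-z_h}\le1/n$. From now on we work on the event that they all hold. There, for all grid points $y$,

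$$|S_B(f+y)-\Psi_h(y)|\le\tau_B\le\bar\tau_h:=C\Big\{\Big(\frac{\omega(h)z_h}n\Big)^{1/2}+\frac{Tz_h}n\Big\}.\tag{14}$$

Taking $y=0$ shows that $f\in\mathcal C_n$. By construction, it follows that $\hat f\in\mathcal C_n\cap\Sigma(\beta,L)$.

*Step 3: inversion.* Put $w=\hat f-f$, so that $|w|\le L$. If $F(h)<1/n$, then (7) is trivial, so assume that $F(h)\ge1/n$. Let

$$a=\max_{B\in\mathcal B_h}\inf_Bw,\qquad b=\min_{B\in\mathcal B_h}\sup_Bw,$$

and let these values be attained at $B$ and $B'$ respectively. Let $y$ be the largest grid point not above $a$, and $y'$ the smallest grid point not below $b$. Then $\hat f\ge f+y$ on $B$ and $\hat f\le f+y'$ on $B'$. The statistic (3) is non-increasing in $v$, so (14) yields

$$S_B(\hat f)\le\Psi_h(y)+\bar\tau_h,\qquad S_{B'}(\hat f)\ge\Psi_h(y')-\bar\tau_h .$$

Together with (4), this gives $\Psi_h(y')-\Psi_h(y)\le4\bar\tau_h$. By (13),

$$a-b\le\eta:=\frac{8e^{3L}\bar\tau_h}{F(h)}+\frac{2L}n .$$

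On the closure of any cube in $\mathcal B_h$, the range of $w$ is an interval with lower end at most $a$ and upper end at least $b\ge a-\eta$. The closure therefore contains a point at which $|w-a|\le\eta$. Lemma 1 gives $\operatorname{osc}(w)\le4\eta+Ch^\beta$. Since $T$ and $z_h$ are at most $C\log n$ for $h\ge n^{-1/\beta}$, this proves (7).

*Step 4: the rate.* Write $\delta=\delta_n(F)$ and note that $\delta\ge n^{-1/2}$. If $2\delta>(\log n)^{-1/2}$, then (8) is trivial. Otherwise, let $h$ be the smallest dyadic number with $h^\beta\ge2\delta$. By the definition of $\delta$ and the monotonicity of $F$, we have $nF(h)\ge(2\delta)^{-2}$. As $\omega(h)\le T^2F(h)$, the right-hand side of (7) is at most $C\{\delta+(\log n)^{3/2}\delta+(\log n)^2\delta^2\}$. This implies (8). ∎

**Proof of Corollary 1.** Since $\Xi$ is simple, the number of cubes in $\mathcal B_h$ that it hits increases to $\Xi(W)$ as $h\downarrow0$. By monotone convergence, $h^{-d}F(h)\to m$ along dyadic $h$. Use this and $\omega(h)\le2mh^d$ in (7), with $h$ of order $(\log n/n)^{1/(2\beta+d)}$. The last claim follows from (5). ∎

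**Proof of Theorem 2.** Write $\delta=\delta_n(F_0)$, so that $\delta\le1$, and put $h=\delta^{1/\beta}/2$. Since $h^\beta<\delta$, the definition of $\delta$ forces $F_0(h)\le1/(n\delta^2)$.

Let $X$ be a centred Gaussian field with covariance $k(x/h)$, independent of $\Xi_0$. Let $\Theta_0$ be the average of the translates $\Xi_0+u$ over $u\in[-h/2,h/2]^d$. Take $\Xi$ to be the Cox process driven by $e^{X-1/2}\Theta_0$. It is stationary, has intensity $m$, and is simple because $\Theta_0$ has a density.

Apply Jensen's inequality to the concave function $1-e^{-y}$ and the average over $u$. For every $t>0$, with $Z=X(x_0)$, this gives

$$F(t)\ge F_0(t)\,\mathrm E\{1-\exp(-e^{Z-1/2})\}\ge\tfrac12F_0(t)\{1-\exp(-e^{-1/2})\}\ge F_0(t)/5 .$$

Put $\phi(x)=k((x-x_0)/h)$. The field $X-Z\phi$ is independent of $Z$. The function $\phi$ vanishes outside a cube $B$ of side $2h$, and $\Xi$ hits $B$ with probability at most $F_0(3h)\le\pi:=3^d/(n\delta^2)$.

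Consider $f_0$ and $f_\epsilon$ from (12), with $\psi=\phi$ and $\epsilon=c_0\delta(\log n)^{-1/2}$. The thinned processes have the form required in Lemma 2, with $\Theta=e^{-L/2}e^{X-Z\phi-1/2}\Theta_0$ restricted to $W$. Thus $nd_{\rm H}^2\le Cc_0^2\le1/4$ for small $c_0$. Since $\operatorname{osc}(f_\epsilon-f_0)=\epsilon$, the theorem follows. ∎

**Proof of Proposition 1.** Put $h=n^{-t}$, so that $h\ge r$. Let $B=[0,h)^d$, $U=X_{h,1}(0)$ and $V=\operatorname{var}U=\alpha t\log n$. Then $mh^d=e^{(1/2-\zeta)V}$. By (6), there is a constant $C_0$ such that $V-C_0\le R_{h,1}(x)\le V$ on $B$.

For $\zeta\le0$ and $\zeta\ge1$, the upper bound follows from $F(h)\le\min(1,mh^d)$. For $0<\zeta<1$, exponential tilting and Chernoff's bound give

$$\begin{aligned}F(h)&\le\Pr(U>\zeta V)+\mathrm E\big[\Xi(B)\mathbf 1\{U\le\zeta V\}\big]\\&=\Pr(U>\zeta V)+m\int_B\Pr\{U+R_{h,1}(x)\le\zeta V\}\,dx\\&\le e^{-\zeta^2V/2}+e^{(1/2-\zeta)V}e^{C_0-(1-\zeta)^2V/2}\le Ce^{-\zeta^2V/2}.\end{aligned}$$

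For the lower bound, write $X_{h,1}=\theta U+X'$ with $\theta=R_{h,1}/V$. The field $X'$ is independent of $U$. On $B$ we have $1-C_0/V\le\theta\le1$ and $\operatorname{var}X'\le2C_0$.

Condition on $U=u\in[0,V+1]$. The conditional intensity of $\Xi$ on $B$ is $me^{\theta u-\theta^2V/2}$, which is comparable to $me^{u-V/2}$. By (6), the conditional pair correlation function is at most $e^{2C_0}(h/|x-x'|)^\alpha$. Put $y=e^{u-\zeta V}$. Since $\alpha<d$, the count $\Xi(B)$ has conditional mean at least $cy$ and conditional second moment at most $C(y+y^2)$. The Cauchy–Schwarz inequality yields

$$\Pr\{\Xi(B)>0\mid U=u\}\ge c\min(1,e^{u-\zeta V}).$$

Let $\bar\zeta$ be the point of $[0,1]$ closest to $\zeta$, and integrate over $u\in[\bar\zeta V,\bar\zeta V+1]$. We obtain

$$F(h)\ge cV^{-1/2}e^{-\bar\zeta^2V/2}\min\{1,e^{(\bar\zeta-\zeta)V}\}=cV^{-1/2}n^{-J(t)}.\qquad∎$$

The two remaining proofs use a single Gaussian coordinate at scale $h$, where $r\le h\le1/2$. Put

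$$Z=\frac{X_{h,2h}(x_0)}{(\alpha\log2)^{1/2}},\qquad\phi(x)=\frac{R_{h,2h}(x-x_0)}{(\alpha\log2)^{1/2}}.\tag{15}$$

The variable $Z$ is standard normal. It is independent of $X_{h,2h}-Z\phi$ and of the fields at all other scales. The function $\phi$ is a fixed smooth non-negative function of $(x-x_0)/h$. It vanishes outside a cube of side $4h$, and $\phi(x_0)=(\alpha\log2)^{1/2}$.

**Proof of Theorem 3.** Put $h=n^{-t_*}$, so that $n^{1-J(t_*)}=h^{-2\beta}$. By Proposition 1, $\delta_n(F)\le C(\log n)^{1/4}h^\beta$. Since $h^\beta\ge n^{-1/2}$ and $\mathrm E\,\Xi(W)^2=O(m^2)$, part (i) follows from (8) and (5).

For part (ii), take $\psi=\phi$ from (15) in (12), with $\epsilon=c_0h^\beta(\log n)^{-1/2}$. The driving measure of $\Phi$ is $e^{(Z+\epsilon)\phi}\Theta$, where

$$\Theta=m\exp\{-L/2+X_{h,1}-Z\phi-R_{h,1}(0)/2\}\,M_{r,h}$$

is independent of $Z$. By Proposition 1, $F(4h)\le4^dF(h)\le C/(nh^{2\beta})$. Lemma 2 gives $nd_{\rm H}^2\le Cc_0^2\le1/4$ for small $c_0$. The two values of $\log\lambda(x_0)$ differ by $\epsilon\phi(x_0)$, which proves the claim. ∎

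**Proof of Theorem 4.** The idea is to imitate a change in $f$ by shifting the Gaussian fields of only those replicates that are unusually dense near $x_0$. This is cheap because such replicates are rare, and the superposition hides the remaining discrepancy.

*Step 1: reduction to a positive inner scale.* Put

$$h=n^{-1/(2\beta+\alpha)},\qquad s=\max\{r,(nm^2\log n)^{-1/(d-\alpha)}\}.$$

The first part of (11), together with (9), implies that $s\le h$. The second part implies that, for large $n$,

$$mh^{d-\alpha}s^{-\alpha}\le nh^\alpha=h^{-2\beta}.\tag{16}$$

By Lemma 3, replacing $r$ by $s$ changes the law of $Y_n$ by $O(1/\log n)$ in total variation, uniformly in $f$. It therefore suffices to bound the distance between two hypotheses by $1/4$ when the inner scale is $s$.

*Step 2: the perturbation.* Let $M_i(x)$ be the density of $M_{s,1}$ in replicate $i$. Then $\mathrm EM_i(x)=1$ and $\mathrm EM_i(x)^2=s^{-\alpha}$. Let $Z_i$ be the coordinate (15) in that replicate, so that $\partial M_i/\partial Z_i=\phi M_i$. Let $U_i$ be its value of $X_{2h,1}(x_0)$, which has variance $V=\alpha\log(1/(2h))$. Define

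$$a_i=e^{U_i-3V/2}\,\mathbf 1\{U_i\le2V\}.$$

Then $a_i$ is independent of $Z_i$, and

$$0\le a_i\le e^{V/2},\qquad\mathrm Ea_i^2\le e^{-V}.$$

Write $\Delta(x)=V-R_{2h,1}(x-x_0)\ge0$, and let $\mathsf N$ be the standard normal distribution function. Exponential tilting gives

$$\mathrm E[a_iM_i(x)]=e^{-\Delta(x)}\,\mathsf N\big(\Delta(x)/\sqrt V\big).$$

Put $\psi(x)=\phi(x)\,\mathrm E[a_iM_i(x)]$. Then $\psi(x_0)=\phi(x_0)/2$. By (6), $|\partial^j\psi|\le C_jh^{-|j|}$ once $V\ge1$, so (12) applies. Under $f_\epsilon$, the superposition $Y_n$ is a Cox process with random intensity

$$\Lambda=me^{f_\epsilon}\sum_{i=1}^nM_i .$$

*Step 3: integration by parts.* Fix a measurable set $\mathcal A$ of patterns. Let $\Gamma(\Lambda)$ be the probability that a Poisson process $\Pi$ on $W$ with positive continuous intensity $\Lambda$ belongs to $\mathcal A$. Differentiating the Poisson density in the direction of a continuous function $u$ gives

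$$\Gamma'(\Lambda)[u]=\mathrm E\Big[\mathbf 1_{\mathcal A}(\Pi)\Big\{\sum_{x\in\Pi}\frac{u(x)}{\Lambda(x)}-\int_Wu\Big\}\Big],\qquad|\Gamma'(\Lambda)[u]|\le\Big(\int_W\frac{u^2}\Lambda\Big)^{1/2}.\tag{17}$$

Put $b_i=\psi-a_i\phi$. Then

$$\frac{\partial\Lambda}{\partial\epsilon}=\psi\Lambda=\sum_{i=1}^na_i\frac{\partial\Lambda}{\partial Z_i}+\Lambda^\circ,\qquad\Lambda^\circ=me^{f_\epsilon}\sum_{i=1}^nb_iM_i .$$

All these directions are bounded in absolute value by deterministic multiples of $\Lambda$, and $\mathrm E\int\Lambda<\infty$. So (17) justifies differentiation under the expectation and Gaussian integration by parts in each $Z_i$. We obtain

$$\frac d{d\epsilon}\Pr(Y_n\in\mathcal A)=\mathrm E\Big[\Gamma(\Lambda)\sum_{i=1}^na_iZ_i\Big]+\mathrm E\,\Gamma'(\Lambda)[\Lambda^\circ].\tag{18}$$

The first term is at most $(n\,\mathrm Ea_1^2)^{1/2}\le C(nh^\alpha)^{1/2}$ in absolute value.

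*Step 4: the remainder.* Fix $x$. The variables $b_iM_i$ are independent, and they are centred by the choice of $\psi$. Moreover, $|b_i|\le Ce^{V/2}$. Consider

$$Q=\frac{(\sum_ib_iM_i)^2}{\sum_iM_i}.$$

The event $\{\sum_iM_i\ge n/2\}$ contributes at most $2\,\mathrm E[b_1^2M_1^2]\le Ce^Vs^{-\alpha}$ to $\mathrm EQ$. On its complement, $Q\le Ce^Vn$. By Chebyshev's inequality, the complement has probability at most $4s^{-\alpha}/n$. Hence $\mathrm EQ\le Ch^{-\alpha}s^{-\alpha}$.

Since $\Lambda^\circ$ vanishes outside a cube of side $4h$ and $f_\epsilon\le0$,

$$\mathrm E\int_W\frac{(\Lambda^\circ)^2}\Lambda\le Cmh^{d-\alpha}s^{-\alpha}.$$

By (16) and (17), the derivative (18) is at most $Ch^{-\beta}$ in absolute value, uniformly in $\mathcal A$ and $0\le\epsilon\le ch^\beta$. For $\epsilon=c_0h^\beta$ with $c_0$ small, the laws of $Y_n$ under $f_0$ and $f_\epsilon$ are therefore within total variation distance $1/4$. The values of $\log\lambda(x_0)$ differ by $\epsilon\phi(x_0)/2$, and the lower bound follows.

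*Step 5: the remaining claims.* In (1), take the same $h$ and a bounded, compactly supported kernel that integrates to one and whose moments of orders $1,\ldots,\lceil\beta\rceil$ vanish. The bias is $O(mh^\beta)$. By (6), the variance is at most $Cn^{-1}(mh^{-d}+m^2h^{-\alpha})$. Since $\mu>\mu_0$ implies $mh^d\ge h^\alpha$, the relative mean squared error is $O(h^{2\beta})$.

Finally, at $t=1/(2\beta+\alpha)$ the inequality $\mu>\mu_0$ is equivalent to $\zeta<3/2$. Then $J(t)<\alpha t$, so $2\beta t+J(t)<1$ and $t<t_*$. ∎
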